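\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\NL}{\mathcal N_L}
\newcommand{\NU}{\mathcal N_U}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\title{The Exact Worst-Case Negative Weight in Pooled Difference-in-Differences with a Continuous Dose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines the pooled two-way fixed-effects regression when units adopt a treatment at different dates and at different doses. With two periods, the coefficient is known to be a convex mixture of a within-cohort dose slope and a level effect per unit of mean dose. We extend the mixture to $T$ periods and determine exactly how far it can be from convex. The weights on dose slopes remain nonnegative. For every $T$ and every never-treated share $\rho$, we give a formula for the largest total negative weight on level effects over all adoption schedules and dose distributions. Two equally large cohorts attain it. For fixed $\rho$ it is asymptotic to $\frac{1-\rho}{1+\rho}\frac{\sqrt T}{4}$, whereas with a binary treatment the total negative weight never exceeds $1-\rho$. We also obtain the sharp range of the coefficient, the exact threshold for sign reversal, and the worst case for the weights on unit-level effects.
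\end{abstract}

\section{Introduction}\label{sec:intro}

Applied work on a policy with staggered adoption and varying intensity often reports one number, the coefficient on the current dose in a regression with unit and period effects. This two-way fixed-effects (TWFE) coefficient is a weighted sum of treatment effects, and some weights can be negative \citep{dcdh2020,gb2021,cgbs2021}. The weights of a given design can be computed. This paper finds how large their negative part can be over all designs.

Our starting point is the mixture theorem of \citet[Theorem~3]{yu2026}. It involves two objects. The level margin is a cohort's mean effect at the doses it received, and the response index is the slope of the outcome change on dose inside the cohort. Yu shows that the two-period coefficient is a convex combination of the response index and the level margin per unit of mean dose, with a weight that depends on the untreated share. The theorem covers one cohort-time comparison at a time, and Yu leaves the pooled coefficient open.

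We prove the mixture theorem for the pooled coefficient with any number of periods $T$. The response part is a convex average of response indices. The level part has weights that sum to one, and their total negative mass is at most
\begin{equation}\label{eq:intro}
N^*(T,\rho)=\max_{2\le k\le T-1}
\frac{k/2}{\kappa^2-1+\kappa\sqrt{\kappa^2-1+T(k-1)/(T-k)}},
\qquad \kappa=\frac{1+\rho}{1-\rho},
\end{equation}
where $\rho$ is the never-treated share and $k$ is an integer. The bound is attained for every $T\ge3$ and every $\rho\in[0,1)$. For $T=2$ there is no negative weight, and the result is Yu's mixture.

The formula separates continuous from binary treatments. If all cohorts have the same mean dose, the negative mass is at most $1-\rho$ however long the panel is. If mean doses are unrestricted, its maximum grows like $\sqrt T/(4\kappa)$. A never-treated group of fixed relative size lowers the constant but does not stop the growth. In a long panel, the coefficient can therefore be negative although all effects per unit of dose are positive and lie within a factor $1+O(T^{-1/2})$ of one another.

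The closest work on the pooled coefficient is \citet{cgbs2021}, henceforth CGBS. They split it into four kinds of comparisons and show that two of them are affected by effect dynamics or by heterogeneity across cohorts. \citet{dcdh2020,dcdh2023} derive the weights that TWFE places on treated observations, including for nonbinary treatments. Our mixture identity is a short regrouping of the same regression algebra. The contribution is the sharp bound, and we know of no earlier solution to this extremal problem. The proof turns it into the maximization of a quadratic form over a simplex. We borrow the minimal-support argument of \citet{ms1965} and then use the ordering of adoption dates to show that two cohorts suffice.

Other results on TWFE weights answer different questions. \citet[Proposition~4]{bjs2024} characterize the binary designs with no negative weight. \citet{ps2024} bound the fraction of weights that are negative in terms of a diagnostic for the given estimand. \citet{h2026} measures the Euclidean distance between a given binary design's weights and uniform weights, and \citet{ha2026} obtain a related measure in closed form for balanced stepped-wedge trials. \citet{b2026} uses the size of the never-treated group to bound the distortion caused by binning cohort-time effects.

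Section~\ref{sec:setup} introduces the regression and the parameters, and Section~\ref{sec:assumptions} lists the assumptions. Section~\ref{sec:main} contains the main theorem and its consequences. Section~\ref{sec:unit} treats unit-level weights, Section~\ref{sec:numbers} evaluates the bound, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:quad} proves the quadratic inequality, and Appendix~\ref{app:proofs} proves the results in the text.

\section{Setup}\label{sec:setup}

This section defines the pooled coefficient and the cohort-time parameters into which it is decomposed. The design is that of CGBS and \citet{yu2026}.

\subsection{The panel and the pooled regression}

Each unit is observed in periods $1,\dots,T$, with $T\ge2$. It has outcomes $Y=(Y_1,\dots,Y_T)'$, an adoption date $G\in\{2,\dots,T,\infty\}$, and a dose $D$. The dose is positive if $G<\infty$ and zero otherwise. The regressor is the vector $X$ with entries $X_t=D\ind\{t\ge G\}$. Write
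\[
\rho=P(G=\infty),\quad q_g=P(G=g),\quad \mu_g=\E[D\mid G=g],\quad V_g=\Var(D\mid G=g).
\]
A \emph{design} is a distribution of $(G,D)$. A \emph{cohort} is a finite $g$ with $q_g>0$, and a \emph{cell} is a pair $(g,t)$ with $g$ a cohort and $g\le t\le T$. Sums over $g$ and over $(g,t)$ run over cohorts and cells. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

Let $M$ be the $T\times T$ matrix that subtracts the time average. For a random vector $Z$, put $\ddot Z=M(Z-\E[Z])$. The population coefficient on $X_t$ in the regression of $Y_t$ on $X_t$ and unit and period effects is
\[
\beta=\frac{\E[\ddot X'Y]}{\Delta},\qquad \Delta=\E\norm{\ddot X}^2.
\]
Let $X^L=\E[X\mid G]$ be the regressor with each dose replaced by its cohort mean, and define
\[
\Delta_L=\E\norm{\ddot X^L}^2,\qquad
\beta_L=\frac{\E[(\ddot X^L)'Y]}{\Delta_L},\qquad
\Delta_R=\frac1T\sum_g q_gV_g(g-1)(T-g+1).
\]

\subsection{Cohort-time parameters}

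Let $Y_t(g,d)$ be the potential outcome under adoption at $g$ with dose $d$, and let $Y_t(\infty,0)$ be the untreated outcome. Put
\[
\tau_t=Y_t(G,D)-Y_t(\infty,0),\qquad U_t=Y_t(\infty,0)-Y_1(\infty,0).
\]
The level margin and response index of \citet{yu2026} are
\[
\tau_{L,g,t}=\E[\tau_t\mid G=g],\qquad
\theta_{R,g,t}=\frac{\Cov(D,Y_t-Y_{g-1}\mid G=g)}{V_g}.
\]
The pooled regression uses every pre-adoption period as a base, so we also need
\[
\bar\theta_{R,g,t}=\frac1{g-1}\sum_{s<g}\frac{\Cov(D,Y_t-Y_s\mid G=g)}{V_g}.
\]
If $V_g=0$, both indices are set to zero. They then receive no weight.

\section{Identifying assumptions}\label{sec:assumptions}

The first assumption makes the coefficients well defined. The others serve only to interpret their components, and the bounds on weights do not use them.

\begin{assumption}[Moments and variation in timing]\label{ass:moments}
$\E[D^2+\norm Y^2]<\infty$, and $G$ is not almost surely constant.
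\end{assumption}

This gives $\rho<1$. It also gives $\Delta_L>0$: since $X^L_1=0$, the vector $MX^L$ determines $X^L$ and hence $G$. The case $\rho=0$ is allowed.

\begin{assumption}[Consistency and no anticipation]\label{ass:consistency}
For every $t$, $Y_t=Y_t(G,D)$, $\E[Y_t(\infty,0)^2]<\infty$, and $\tau_t=0$ on $\{t<G\}$.
\end{assumption}

\begin{assumption}[Level parallel trends]\label{ass:ptl}
$\E[U_t\mid G]=\E[U_t]$ for every $t$.
\end{assumption}

\begin{assumption}[Response parallel trends]\label{ass:ptr}
$\E[U_t\mid G,D]=\E[U_t\mid G]$ for every $t$.
\end{assumption}

For $T=2$, the last two assumptions are Yu's conditions PT-L and PT-R. For larger $T$ we impose them at all dates, because all dates enter the pooled regression.

\section{The pooled regression as a mixture}\label{sec:main}

This section states the mixture and the bound on its negative weights. It then derives the range of the coefficient and shows which feature of a design allows the negative weights to be large.

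\subsection{The mixture and its negative weights}

Let $m_t=\E[X_t]$ and $\bar m=T^{-1}\sum_tm_t$. Define response and level weights by
\begin{equation}\label{eq:weights}
v_{g,t}=\frac{q_gV_g(g-1)}{T\Delta_R},\qquad
w_{g,t}=\frac{q_g\mu_g}{\Delta_L}\left\{\frac{\mu_g(g-1)}T-(m_t-\bar m)\right\}.
\end{equation}
The $v_{g,t}$ are nonnegative and sum to one if $\Delta_R>0$. Otherwise we set them to zero. The \emph{negative mass} of the level weights is
\[
\NL=\sum_{g,t}(w_{g,t})_-.
\]
With $\kappa=(1+\rho)/(1-\rho)$, put
\begin{equation}\label{eq:Nk}
N_k=\frac{k/2}{\kappa^2-1+\kappa\sqrt{\kappa^2-1+T(k-1)/(T-k)}}.
\end{equation}
As in \eqref{eq:intro}, $N^*=N^*(T,\rho)$ is the largest of $N_2,\dots,N_{T-1}$, and $N^*(2,\rho)=0$.

\begin{theorem}[Pooled TWFE mixture]\label{thm:main}
Suppose Assumption~\ref{ass:moments} holds.
\begin{enumerate}
\item The weights $w_{g,t}$ sum to one, and
\begin{equation}\label{eq:mixture}
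\beta=\lambda\sum_{g,t}v_{g,t}\bar\theta_{R,g,t}+(1-\lambda)\beta_L,
\qquad \lambda=\frac{\Delta_R}{\Delta_R+\Delta_L}.
\end{equation}
Under Assumptions~\ref{ass:consistency} and~\ref{ass:ptl},
\[
\beta_L=\sum_{g,t}w_{g,t}\frac{\tau_{L,g,t}}{\mu_g}.
\]
Under Assumptions~\ref{ass:consistency} and~\ref{ass:ptr}, $\bar\theta_{R,g,t}=\theta_{R,g,t}$.
\item Every design satisfies
\[
\NL\le N^*(T,\rho).
\]
\item Let $T\ge3$ and $\rho\in[0,1)$, and choose $k\in\{2,\dots,T-1\}$ with $N_k=N^*$. Equality holds in (ii) for every design with
\begin{equation}\label{eq:extremal}
q_2=q_{k+1}=\frac{1-\rho}2,\qquad
\left(\frac{\mu_2}{\mu_{k+1}}\right)^2=\frac{N^*k(T-k)}{N^*(T-1)+T-k}.
\end{equation}
\end{enumerate}
\end{theorem}

Part (ii) places no restriction on the number of cohorts, their dates, their sizes, or their doses. Applied to the empirical distribution, it holds in every balanced sample, with $\rho$ the sample share. In the extremal design, one cohort adopts as early as possible and then serves as a control for the other. Its effects after period $k$ carry the negative weight. Only the mean doses are restricted in \eqref{eq:extremal}, so the dose may be continuously distributed within each cohort.

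\begin{remark}[Relation to Yu and CGBS]
For $T=2$ there is one cell, with $w_{2,2}=1$, $\Delta_R=(1-\rho)V_2/2$, and $\Delta_L=\rho(1-\rho)\mu_2^2/2$. Then $\lambda=V_2/(V_2+\rho\mu_2^2)$, and \eqref{eq:mixture} is the mixture in \citet[Theorem~3]{yu2026}. For larger $T$, the first term of \eqref{eq:mixture} collects the within-cohort comparisons of CGBS, and the second collects their comparisons between timing groups. The $w_{g,t}$ are weights of the kind derived by \citet{dcdh2020,dcdh2023}, computed for the regressor $X^L$. Parts (ii) and (iii) are what is new.
\end{remark}

\subsection{The range of the coefficient}

With two periods, the coefficient lies between its two components. The next result is the exact counterpart for longer panels.

\begin{corollary}[Sharp range]\label{cor:range}
Suppose Assumptions~\ref{ass:moments}--\ref{ass:ptl} hold. Suppose that an interval $[\ell,u]$ contains every $\tau_{L,g,t}/\mu_g$ and every $\bar\theta_{R,g,t}$ with $V_g>0$. Then
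\[
\ell-(1-\lambda)N^*(u-\ell)\le\beta\le u+(1-\lambda)N^*(u-\ell).
\]
Both endpoints are attained for every $T\ge3$, $\rho\in[0,1)$, and $\lambda\in[0,1)$. In particular, given these three numbers and $0<\ell\le u$, a negative coefficient is possible if and only if
\begin{equation}\label{eq:sign}
\frac u\ell>1+\frac1{(1-\lambda)N^*(T,\rho)}.
\end{equation}
\end{corollary}

\begin{corollary}[Long panels]\label{cor:growth}
For every $T\ge3$ and $\rho\in[0,1)$,
\[
N^*(T,\rho)\le\frac{1-\rho}{1+\rho}\cdot\frac{T+2}{4\sqrt T}.
\]
For fixed $\rho$, the ratio of the two sides tends to one as $T\to\infty$.
\end{corollary}

For fixed $\rho$ and $\lambda$, the threshold in \eqref{eq:sign} thus tends to one at rate $T^{-1/2}$. Dose variation within cohorts works against sign reversal, because it raises $\lambda$ and leaves the level weights unchanged.

\subsection{The role of cohort mean doses}

The growth in Corollary~\ref{cor:growth} comes from differences in dose between cohorts.

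\begin{proposition}[Restrictions on mean doses]\label{prop:doses}
Suppose Assumption~\ref{ass:moments} holds.
\begin{enumerate}
\item $\NL=0$ if and only if $\min_g\mu_g(g-1)\ge\sum_gq_g\mu_g(g-1)$.
\item If all cohorts have the same mean dose, then $\NL\le1-\rho$. No smaller function of $\rho$ is a valid bound for all $T$.
\item If $\rho>0$ and $R=\max_g\mu_g/\min_g\mu_g$, then $\NL\le R(1-\rho)/\rho$.
\end{enumerate}
\end{proposition}

For a binary treatment, part (i) is the criterion of \citet[Proposition~4]{bjs2024}. Part (ii) also covers binary treatments, and its proof uses the pairwise comparisons of \citet{gb2021}. Part (iii) qualifies the worst case. With a fixed positive never-treated share, negative mass of order $\sqrt T$ requires cohort mean doses that differ by a factor of at least that order.

\section{Weights on unit-level effects}\label{sec:unit}

The level margin averages over the doses in a cohort. One can instead follow \citet{dcdh2020,dcdh2023} and attach a weight to each treated observation. Define
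\[
W_t=\frac{X_t\ddot X_t}{\Delta},\qquad \NU=\E\sum_{t=1}^T(W_t)_-.
\]
Then $\E\sum_tW_t=1$. Under Assumptions~\ref{ass:moments}--\ref{ass:ptr}, untreated outcomes drop out of $\E[\ddot X'Y]$, which leaves
\[
\beta=\E\sum_{t\ge G}W_t\frac{\tau_t}{D}.
\]
As CGBS note, weights on effects per unit of dose can be negative even with two periods. Their worst case requires only one more term.

\begin{theorem}[Unit-level negative mass]\label{thm:unit}
Let $T\ge2$ and $\rho\in(0,1)$. Over all designs with never-treated share $\rho$ and $\E[D^2]<\infty$,
\[
\max\NU=\max\left\{\frac{(1-\sqrt\rho)^2}{4\sqrt\rho},\;N^*(T,\rho)\right\}.
\]
The maximum is attained by a design in which $(G,D)$ takes two values among treated units.
\end{theorem}

The first term equals $N_1$ in \eqref{eq:Nk}. It is attained by one cohort with two doses, and for a single cohort the bound is an instance of the Kantorovich inequality. The second term is attained by two cohorts with one dose each. A design that combines dose variation within cohorts with staggered timing cannot exceed the larger of the two.

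\section{Numerical illustration}\label{sec:numbers}

Table~\ref{tab:values} evaluates \eqref{eq:intro}. The smallest extremal design is easy to check directly. Take $T=3$, $\rho=0$, and $\mu_2/\mu_3=\sqrt3-1$. Then $w_{2,2}=w_{3,3}=(3+\sqrt3)/6$ and $w_{2,3}=-1/\sqrt3$.

\begin{table}[ht]
\centering
\caption{Largest negative mass $N^*(T,\rho)$ of the level weights}\label{tab:values}
\medskip
\begin{tabular}{lccccc}
\toprule
 & $T=3$ & $T=10$ & $T=25$ & $T=100$ & Binary bound, all $T$\\
\midrule
$\rho=0$   & 0.58 & 0.89 & 1.30 & 2.53 & 1.00\\
$\rho=0.2$ & 0.23 & 0.44 & 0.73 & 1.55 & 0.80\\
$\rho=0.5$ & 0.06 & 0.15 & 0.28 & 0.66 & 0.50\\
\bottomrule
\end{tabular}
\end{table}

The county panel in \citet{yu2026} has 25 years, and 73 of its 402 counties have zero dose. These counts give $N^*\approx0.77$. This is a ceiling for all panels with those counts. The negative mass of that particular panel would be computed from \eqref{eq:weights} and may be much smaller.

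\section{Conclusion}\label{sec:conclusion}

The pooled continuous-dose coefficient mixes the same two margins as the two-period coefficient. Pooling keeps the response weights nonnegative, and $N^*(T,\rho)$ is the most negative mass it can give the level weights. This quantity grows like $\sqrt T$, while the negative mass for a binary treatment stays bounded. The results add to Yu's case for reporting the margins separately, especially when cohorts receive very different doses. They concern balanced panels without covariates in which the dose is constant after adoption.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}

\section{A quadratic inequality}\label{app:quad}

\subsection{Types and statement}

Fix a number $N>0$, which will be the candidate bound on the negative mass. A \emph{type} is a pair of integers $j=(a_j,k_j)$ with $1\le a_j\le T-1$ and $a_j\le k_j\le T$. In Appendix~\ref{app:proofs}, it describes a unit that is treated after period $a_j$ and weighted negatively after period $k_j$. Write $n_j=T-a_j$ and $c_j=T-k_j$. Write $i\preceq j$ if $a_i\le a_j$ and $k_i\le k_j$.

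Define
\[
K(a,b)=\min\{a,b\}\,(T-\max\{a,b\}),\qquad d(a,k)=a\{N(T-a)+T-k\},
\]
and let $d_j=d(a_j,k_j)>0$. For types $i$ and $j$, put
\begin{equation}\label{eq:BC}
B_{ij}=2NK(a_i,a_j)+K(k_i,a_j)+K(a_i,k_j),\qquad
C_{ij}=\frac{B_{ij}}{2\sqrt{d_id_j}}.
\end{equation}
The matrix $C$ is symmetric, with positive entries and unit diagonal. For $1\le k\le T-1$, let $\kappa_k=C_{(1,k),(k,T)}$. Substitution gives
\begin{equation}\label{eq:kappak}
\kappa_k^2-1=\frac{k^2(T-k)-4N^2T(k-1)}{4Nk\{N(T-1)+T-k\}},
\qquad \kappa_1^2-1=\frac1{4N(N+1)}.
\end{equation}

\begin{proposition}[Quadratic inequality]\label{prop:quad}
Let $\pi$ be a probability vector on the types, and let $\kappa\ge1$. Then $\pi'C\pi\le(1+\kappa)/2$ under either of the following conditions:
\begin{enumerate}
\item $\kappa_k\le\kappa$ for $1\le k\le T-1$;
\item $\kappa_k\le\kappa$ for $2\le k\le T-1$, and the types in the support of $\pi$ have distinct values of $a_j$.
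\end{enumerate}
\end{proposition}

The proof follows three lemmas.

\subsection{Inequalities for two and three types}

\begin{lemma}[Two types]\label{lem:pair}
Let $i$ and $j$ be types with $a_i\le a_j$.
\begin{enumerate}
\item If $k_i\ge a_j$, then
\begin{equation}\label{eq:edge}
4d_id_j(C_{ij}^2-1)=(a_jc_i-a_ic_j)^2-4NTa_i(a_j-a_i)(Nn_j+c_j).
\end{equation}
\item If $b$ is an integer with $k_i\le b\le T-1$, then
\begin{equation}\label{eq:terminal}
C_{i,(b,T)}=\frac{2Na_i+k_i}{2\sqrt{Nd_i}}\sqrt{\frac{T-b}{b}}.
\end{equation}
\item $C_{ij}\le\max\{C_{(a_i,a_j),j},\,C_{(a_i,T),j}\}$ and $C_{ij}\le\max\{C_{i,(a_j,a_j)},\,C_{i,(a_j,T)}\}$.
\item $C_{ij}\le\kappa_1$ if $a_i=a_j$, and $C_{ij}\le\max\{1,\kappa_{a_j}\}$ if $a_i<a_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part (i), $B_{ij}=2Na_in_j+a_jc_i+a_ic_j$. Expand $B_{ij}^2-4d_id_j$ and use $a_jn_i-a_in_j=T(a_j-a_i)$. In part (ii), the numerator in \eqref{eq:BC} is $(2Na_i+k_i)(T-b)$, and $d(b,T)=Nb(T-b)$.

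For (iii), note that a positive affine function divided by a positive concave function attains its maximum over an interval at an endpoint. This applies to $C_{ij}$ as a function of $k_j\in[a_j,T]$ and as a function of $k_i\in[a_j,T]$. On $k_i\in[a_i,a_j]$, $B_{ij}$ increases and $d_i$ decreases in $k_i$.

For (iv), write $b=a_i$, $a=a_j$, and $n=n_j$. By (iii), we may assume $c_i,c_j\in\{0,n\}$. If both are zero, \eqref{eq:edge} gives $C_{ij}\le1$. Otherwise
\[
d_id_j\ge Nan\,b\{N(T-b)+n\}.
\]
This is immediate if $c_i=n$. If $c_i=0$ and $c_j=n$, it follows from $T-b\ge n$. The right side of \eqref{eq:edge} is at most $n\{na^2-4N^2Tb(a-b)\}$, so
\[
C_{ij}^2-1\le\frac{\{na^2-4N^2Tb(a-b)\}_+}{4Nab\{N(T-b)+n\}}.
\]
For $b=a$, this bound equals $\kappa_1^2-1$. For $1\le b<a$, we have $b(a-b)\ge a-1$ and $b\{N(T-b)+n\}\ge N(T-1)+n$. By \eqref{eq:kappak}, the bound is then at most $(\kappa_a^2-1)_+$.
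\end{proof}

\begin{lemma}[Types with a common date]\label{lem:common}
Let $j=(a,k)$ and $j'=(a,k')$ be types with $k<k'$, and define $\delta>0$ by $e^{2\delta}=d_j/d_{j'}$. Then $C_{jj'}=\cosh\delta$. For any type $h$ and any $\alpha\ge0$:
\begin{enumerate}
\item if $h\preceq j$ and $C_{hj}=\cosh\alpha$, then $C_{hj'}\ge\cosh(\alpha+\delta)$;
\item if $j'\preceq h$, $a_h\le k$, and $C_{hj'}=\cosh\alpha$, then $C_{hj}\ge\cosh(\alpha+\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from $B_{jj'}=d_j+d_{j'}$. Suppose real numbers $x\le y$ satisfy $x+y=2\cosh\alpha$ and $xy\le1$. Then $y-x\ge2\sinh\alpha$, so
\begin{equation}\label{eq:hyp}
xe^{-\delta}+ye^{\delta}=(x+y)\cosh\delta+(y-x)\sinh\delta\ge2\cosh(\alpha+\delta).
\end{equation}
Write $n=T-a$.

For (i), we have $B_{hj}=(a_h/a)d_j+R$ and $B_{hj'}=(a_h/a)d_{j'}+R$, where
\[
R=Na_hn+K(k_h,a)\le a(Nn_h+c_h)=(a/a_h)d_h.
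\]
Put $x=(a_h/a)\sqrt{d_j/d_h}$ and $y=R/\sqrt{d_hd_j}$. Then $x+y=2C_{hj}\ge2$ and $xy\le1$. Since $h\preceq j$,
\[
x^2=\frac{a_h(Nn+c_j)}{a(Nn_h+c_h)}\le1,
\]
and hence $x\le y$. The left side of \eqref{eq:hyp} equals $2C_{hj'}$.

For (ii), the inequalities $a\le a_h\le k<k'$ give the same two expressions for $B_{hj}$ and $B_{hj'}$, now with
\[
R=2Nan_h+ac_h-Na_hn\le a(Nn_h+c_h)=(a/a_h)d_h.
\]
Put $y=(a_h/a)\sqrt{d_{j'}/d_h}$ and $x=R/\sqrt{d_hd_{j'}}$. Then $x+y=2C_{hj'}$ and $xy\le1$. Since $j'\preceq h$, we have $y\ge1$, and hence $x\le y$. The left side of \eqref{eq:hyp} equals $2C_{hj}$.
\end{proof}

\begin{lemma}[Three consecutive types]\label{lem:three}
Let $h,j,l$ be types with $k_h\le a_j<k_j\le a_l$, $k_l=T$, and $C_{hj}\ge1$. Then
\[
C_{hj}+\min\{C_{hl},C_{jl}\}\le1+C_{h,(a_j,T)}.
\]
\end{lemma}

\begin{proof}
Write $I=C_{hj}$, $\bar C=C_{h,(a_j,T)}$, and $\omega=\min\{C_{hl},C_{jl}\}$. Let $r=c_j/n_j\in(0,1)$ and $y=k_j/a_j>1$. Define $\delta$ by $e^{2\delta}=1+r/N$, and put
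\[
x=\cosh\delta=\frac{2N+r}{2\sqrt{N(N+r)}},\qquad
s=\sinh\delta=\frac r{2\sqrt{N(N+r)}},\qquad H=\sqrt{I^2-1}.
\]
Lemma~\ref{lem:common}(i) gives $\bar C\ge Ix+sH$. Since $(I-1)(x-1)\ge0$, the number $Q=1+\bar C-I$ satisfies
\begin{equation}\label{eq:Q}
Q\ge x+sH.
\end{equation}
We must show $\omega\le Q$. The right side of \eqref{eq:terminal} decreases in $b$, so
\begin{equation}\label{eq:twobounds}
C_{hl}\le C_{h,(k_j,T)}=\bar C\sqrt{r/y},\qquad
C_{jl}\le C_{j,(k_j,T)}=\frac{(2N+y)\sqrt{r/y}}{2\sqrt{N(N+r)}}.
\end{equation}

Suppose first that $ry\le4N^2$. Then
\[
(2N+r)-(2N+y)\sqrt{r/y}=\bigl(1-\sqrt{r/y}\bigr)\bigl(2N-\sqrt{ry}\bigr)\ge0,
\]
so $\omega\le C_{jl}\le x\le Q$.

Suppose next that $ry>4N^2$. Multiplying the bounds in \eqref{eq:twobounds} gives $\omega^2\le\bar C\gamma$, where $\gamma=s(1+2N/y)$. From $y>1$ and $r<1$, we get $\gamma\le s(1+2N)\le x$. From $2N/y<r/(2N)$ and $1+r/(2N)=x(x+s)$, we get $\gamma\le xs(x+s)$. These two bounds imply
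\begin{equation}\label{eq:gamma}
\gamma(1+s)\le2s(x+s).
\end{equation}
Indeed, if $s\le1/\sqrt3$, then $x\le2/\sqrt3$ and $x(1+s)<2$, and the second bound applies. If $s>1/\sqrt3$, then $x\le2s$. In that case $2s(x+s)-x(1+s)\ge x(2s-1)>0$, and the first bound applies.

Now use \eqref{eq:Q}, $\gamma\le x$, $H\ge I-1$, and $H^2\ge2(I-1)$:
\begin{align*}
Q(Q-\gamma)&\ge(x+sH)(x-\gamma+sH)\ge(2x-\gamma)sH+s^2H^2\\
&\ge\{2s(x+s)-\gamma s\}(I-1)\ge\gamma(I-1).
\end{align*}
The last step is \eqref{eq:gamma}. Therefore $Q^2\ge\gamma(Q+I-1)=\gamma\bar C\ge\omega^2$.
\end{proof}

\subsection{Maximizers with minimal support}

Let $\mathcal J$ be a nonempty set of types. Let $\Lambda\ge1$ be the maximum of $\pi'C\pi$ over probability vectors on $\mathcal J$. Following \citet{ms1965}, choose a maximizer $\pi$ whose support $S$ is as small as possible. The first-order conditions are
\begin{equation}\label{eq:foc}
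(C\pi)_j\le\Lambda\quad\text{for }j\in\mathcal J,\qquad\text{with equality for }j\in S.
\end{equation}
Let $\xi\ne0$ be supported on $S$ with entries summing to zero. The objective at $\pi+\varepsilon\xi$ is $\Lambda+\varepsilon^2\xi'C\xi$. If $\xi'C\xi\ge0$, increasing $\varepsilon$ until a coordinate vanishes would give a maximizer with smaller support. Hence $-\xi'C\xi/2$ is a squared Euclidean norm on such vectors. Its value at the difference of the $i$th and $j$th coordinate vectors is $C_{ij}-1$.

It follows that $C_{ij}>1$ for distinct $i,j\in S$, and that $\sqrt{C_{ij}-1}$ satisfies the triangle inequality on $S$. The function $\sqrt{\cosh z-1}=\sqrt2\sinh(z/2)$ is strictly superadditive for $z>0$. Thus, for distinct $i,j,l\in S$ and $\alpha,\delta>0$,
\begin{equation}\label{eq:triangle}
C_{ij}=\cosh\alpha\ \text{ and }\ C_{jl}=\cosh\delta
\quad\Longrightarrow\quad C_{il}<\cosh(\alpha+\delta).
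\end{equation}
If $S$ has one element, then $\Lambda=1$. If $S=\{i,j\}$, then
\begin{equation}\label{eq:twopoint}
\Lambda=1+2\pi_i\pi_j(C_{ij}-1)\le(1+C_{ij})/2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:quad}(i)]
Let $\mathcal J$ contain all types. By Lemma~\ref{lem:pair}(iv), every entry of $C$ is at most $\kappa$. By \eqref{eq:twopoint}, we may assume that $S$ has $p\ge3$ elements.

\emph{Step 1: the support is ordered.} By \eqref{eq:BC}, there are functions $f_1$ and $f_2$ such that
\[
\sqrt{d(a,k)}\,\{(C\pi)_{(a,k)}-\Lambda\}=f_1(a)+f_2(k)-\Lambda\sqrt{d(a,k)}.
\]
By \eqref{eq:foc}, this expression is nonpositive at all types and zero on $S$. Suppose $i,j\in S$ have $a_i<a_j$ and $k_i>k_j$. Then $(a_i,k_j)$ and $(a_j,k_i)$ are types. The quantity
\[
-\partial_k\sqrt{d(a,k)}=\frac12\sqrt{\frac a{N(T-a)+T-k}}
\]
is strictly increasing in $a$, so $\sqrt{d(a_i,k_j)}+\sqrt{d(a_j,k_i)}<\sqrt{d_i}+\sqrt{d_j}$. The values of the expression at the two new types then have a positive sum, a contradiction. We may therefore label the elements of $S$ so that $1\preceq2\preceq\dots\preceq p$.

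\emph{Step 2: ties.} If $a_j=a_{j+1}$ for some $j\ge2$, Lemma~\ref{lem:common}(i) applied to $j-1,j,j+1$ contradicts \eqref{eq:triangle}. Hence $a_2<a_3<\dots<a_p$. In the same way, Lemma~\ref{lem:common}(ii) applied to $1,2,3$ shows that $a_1=a_2$ implies $k_1<a_3$.

\emph{Step 3: $k_p=T$, and $k_j=a_{j+1}$ for $j<p$.} Fix $j\in S$, and for any type $z$ let $F_j(z)=\sum_{i\ne j}\pi_iC_{iz}$. Moving all the mass of $j$ to $z$ changes the objective by $2\pi_j\{F_j(z)-F_j(j)\}$, so $j$ maximizes $F_j$. If $k_p<T$, Lemma~\ref{lem:common}(i) gives $C_{i,(a_p,T)}>C_{ip}$ for every $i<p$, which is impossible. Hence $k_p=T$.

Write $F_j(a,k)=L_j(a,k)/\sqrt{d(a,k)}$. By \eqref{eq:BC}, $L_j$ is a piecewise affine function of $a$ plus a piecewise affine function of $k$. The kinks of the first lie in $\{a_i,k_i:i\in S,\,i\ne j\}$, and those of the second lie in $\{a_i:i\in S,\,i\ne j\}$. The function $L_j-F_j(j)\sqrt d$ is nonpositive at all types. It vanishes at $j$ and at the additional point $(T,T)$. Moreover, $\sqrt d$ is strictly concave on horizontal and vertical segments and on the diagonal $a=k$. Consequently, $j$ cannot be the midpoint of such a segment if $L_j$ is affine on it and each endpoint is a type or $(T,T)$.

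Suppose $a_j>a_1$. Then $a_j\ge2$, and by Step~2 no other $a_i$ equals $a_j$. If also no $k_i$ with $i\ne j$ equals $a_j$, we obtain a forbidden segment. Its endpoints are $(a_j\pm1,k_j)$ when $k_j>a_j$, and $(a_j-1,a_j-1)$ and $(a_j+1,a_j+1)$ when $k_j=a_j$. So $a_j=k_i$ for some $i\ne j$. Necessarily $i<j$, because $k_i\ge a_i>a_j$ for $i>j$.

If $a_1<a_2$, the distinct numbers $a_2<\dots<a_p$ thus all occur in the list $k_1\le\dots\le k_{p-1}$, and the two lists coincide. If $a_1=a_2$, then $k_1<a_3$. The numbers $a_3<\dots<a_p$ then all occur in $k_2\le\dots\le k_{p-1}$, so $k_j=a_{j+1}$ for $2\le j<p$. In this case $a_1<k_1<a_3$ would give the forbidden segment with endpoints $(a_1,k_1\pm1)$. Hence $k_1=a_1=a_2$.

\emph{Step 4: the bound.} By Step~3, Lemma~\ref{lem:three} applies to $h,j,p$ whenever $h<j<p$. It gives
\[
C_{hj}+\min\{C_{hp},C_{jp}\}\le1+\kappa,
\]
an inequality that is symmetric in $h$ and $j$. Choose $i<p$ to maximize $C_{ip}$. Then $C_{ij}+C_{pj}\le1+\kappa$ for every $j\in S\setminus\{i,p\}$. For $j\in\{i,p\}$, the same sum equals $1+C_{ip}\le1+\kappa$. By \eqref{eq:foc},
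\[
2\Lambda=(C\pi)_i+(C\pi)_p=\sum_{j\in S}\pi_j(C_{ij}+C_{pj})\le1+\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}(ii)]
If $\kappa_1\le\kappa$, part (i) applies. Assume $\kappa<\kappa_1$. Let $\mathcal J$ be the support of the given vector, and choose a maximizer on $\mathcal J$ with minimal support $S$. By Lemma~\ref{lem:pair}(iv) and \eqref{eq:twopoint}, it suffices to show that $S$ has at most two elements.

Suppose it has at least three, so that $T\ge4$. For $2\le k\le T-1$, we have $\kappa_k<\kappa_1$. Substitute \eqref{eq:kappak} and use $N(T-1)+T-k=(N+1)(T-k)+N(k-1)$. After division by $k-1$, this becomes
\begin{equation}\label{eq:star}
k(T-k)<4N^2T+\frac{kN}{N+1}\qquad(2\le k\le T-1).
\end{equation}
In particular,
\begin{equation}\label{eq:star2}
4N^2T>k(T-1-k)\qquad(1\le k\le T-1),
\end{equation}
where the case $k=1$ coincides with the case $k=T-2$. That case gives $4N^2>1/2$, so $N>1/8$.

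\emph{Step 1: for any two types, $a_i<a_j$ and $C_{ij}>1$ imply $2c_j<n_j$.} Write $b=a_i$, $a=a_j$, $n=n_j$, and $r=c_j/n$. By Lemma~\ref{lem:pair}(iii), we may assume $c_i\in\{0,n\}$. If $c_i=0$, then \eqref{eq:edge} gives $bc_j^2>4N^2Tn$. Hence $(a-1)n>4N^2T$, contrary to \eqref{eq:star2} at $a-1$. So $c_i=n$, and \eqref{eq:edge} gives
\[
n(a-br)^2>4NTb(a-b)(N+r).
\]
Suppose $r\ge1/2$. Then $(a-br)^2\le a(a-1)+1/4$. Since $b(a-b)\ge a-1\ge1$, we obtain
\[
na+n/4>4N^2T+2NT.
\]
But \eqref{eq:star} gives $na<4N^2T+aN$, and $n/4\le2Nn$. Since $a+2n\le2T$, this is a contradiction.

\emph{Step 2: three types are impossible.} Take $h,j,l\in S$ with $a_h<a_j<a_l$. Then $a_j\ge2$, $C_{hj}>1$, and $C_{jl}>1$. Step~1 gives $2c_j<n_j$, so $k_j>a_j$. It also gives $C_{j,(a_l,a_l)}\le1$. Lemma~\ref{lem:pair}(iii) then implies $C_{j,(a_l,T)}>1$. Put $k=\min\{a_l,k_j\}$. If $k<a_l$, \eqref{eq:terminal} shows that replacing $a_l$ by $k$ increases this entry. In either case, $C_{j,(k,T)}>1$.

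Now write $a=a_j$, $b=k-a\ge1$, $c=c_j$, and $n=T-k\ge1$. We have $c\le n$ and $2c<n+b$, and \eqref{eq:edge} gives
\begin{equation}\label{eq:last}
k^2c^2>4N^2T\,abn.
\end{equation}
We show that \eqref{eq:last} fails in each of three cases.

If $b=1$, then $2c\le n$ and $k\le2a$, so $kc\le an$. By \eqref{eq:star2} at $a$, $4N^2T>an$. The right side of \eqref{eq:last} thus exceeds $a^2n^2\ge k^2c^2$.

If $b\ge2$ and $c<n$, then $ab\ge a+b=k$. By \eqref{eq:star2} at $k$, $4N^2T>k(n-1)\ge kc$. The right side exceeds $k^2cn\ge k^2c^2$.

If $b\ge2$ and $c=n$, then $n<b\le k-2$, so $(n+1)/n\ge(k-2)/(k-3)$. Also $ab\ge2(k-2)$. By \eqref{eq:star2} at $k-2$, $4N^2T>(k-2)(n+1)$. The right side exceeds
\[
2(k-2)^2n(n+1)\ge\frac{2(k-2)^3}{k-3}\,n^2\ge k^2n^2,
\]
because $2(k-2)^3-k^2(k-3)=(k-1)(k-4)^2$.
\end{proof}

\section{Proofs of the results in the text}\label{app:proofs}

\subsection{From regression weights to types}

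For $1\le a\le T$, let $\iota_a$ be the vector with entries $\ind\{t>a\}$. Then $\iota_T=0$ and $T\iota_a'M\iota_b=K(a,b)$. Put $A=G-1$ for treated units and $A=T$ otherwise, so that $X=D\iota_A$. At a treated date $t>A$,
\begin{equation}\label{eq:resid}
\ddot X_t=\frac{DA}T-(m_t-\bar m).
\end{equation}
This is nonincreasing in $t$, because $m_t$ is nondecreasing.

\begin{lemma}[Negative mass]\label{lem:mass}
Consider designs with never-treated share $\rho$, $\E[D^2]<\infty$, and $G$ not almost surely constant.
\begin{enumerate}
\item If $\rho>0$, then $\NU\le\max_{1\le k\le T-1}N_k$.
\item If $T\ge3$ and $D$ is a function of $G$, then $\NU\le N^*$.
\item Let $1\le k\le T-1$, with $\rho>0$ if $k=1$, and set $N=N_k$. For each $j\in\{(1,k),(k,T)\}$, give probability $(1-\rho)/2$ to $(G,D)=(a_j+1,d_j^{-1/2})$. This design has $\NU\ge N_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa=(1+\rho)/(1-\rho)$, so that $(1+\kappa)/2=1/(1-\rho)$. We first compare $\kappa_k$ with $\kappa$. Put $z=k/(2N)$, $\eta=\kappa^2-1$, and $h=T(k-1)/(T-k)$. By \eqref{eq:kappak}, $\kappa_k\le\kappa$ is equivalent to $z^2\le2\eta z+h+\eta(h+1)$. Since $z>0$, this is equivalent to $z\le\eta+\kappa\sqrt{\eta+h}$. Therefore, if $k\ge2$ or $\rho>0$,
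\begin{equation}\label{eq:equiv}
\kappa_k\le\kappa\iff N\ge N_k,
\end{equation}
and $\kappa_k=\kappa$ when $N=N_k$.

Next, assign each treated unit a type $J$ with $a_J=A$, as a function of $(G,D)$. Let $Z=D\iota_{k_J}$. For never-treated units, set $Z=0$ and $d_J=0$. Since $Z'\ddot X=\sum_{t>k_J}X_t\ddot X_t$ for treated units,
\begin{equation}\label{eq:select}
\Delta\,\NU\ge-\E[Z'\ddot X].
\end{equation}
By \eqref{eq:resid}, each unit's negatively weighted dates form a final segment of the panel, possibly empty. Some assignment therefore gives equality in \eqref{eq:select}.

For any assignment and any $N>0$, put
\[
\nu_j=\E[D\ind\{J=j\}],\qquad \sigma=\sum_j\nu_j\sqrt{d_j},\qquad \pi_j=\nu_j\sqrt{d_j}/\sigma.
\]
Using $\Delta=\E[X'\ddot X]$, we find
\begin{equation}\label{eq:reduction}
\begin{aligned}
T\{N\Delta+\E[Z'\ddot X]\}
&=T\,\E[(NX+Z)'MX]-T\,\E[NX+Z]'M\,\E[X]\\
&=\E[D^2d_J]-\tfrac12\sum_{i,j}\nu_i\nu_jB_{ij}\\
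&=\E[D^2d_J]-\sigma^2\,\pi'C\pi.
\end{aligned}
\end{equation}
The variable $D\sqrt{d_J}$ has mean $\sigma$ and vanishes with probability $\rho$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\E[D^2d_J]\ge\frac{\sigma^2}{1-\rho}=\sigma^2\,\frac{1+\kappa}2.
\end{equation}

For (i) and (ii), let $N$ be the claimed bound, and take the assignment with equality in \eqref{eq:select}. In case (ii), $J$ is a function of $G$, so the types that occur have distinct values of $a_j$. By \eqref{eq:equiv}, the corresponding part of Proposition~\ref{prop:quad} gives $\pi'C\pi\le(1+\kappa)/2$. Equations \eqref{eq:reduction} and \eqref{eq:cs} then give $T\Delta(N-\NU)\ge0$.

For (iii), assign each treated unit the type used to construct it. Then $D\sqrt{d_J}=1$ for all treated units, so \eqref{eq:cs} is an equality and $\pi$ gives mass $1/2$ to each of the two types. Hence $\pi'C\pi=(1+\kappa_k)/2=(1+\kappa)/2$, and \eqref{eq:reduction} equals zero. Now \eqref{eq:select} gives $\NU\ge N$.
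\end{proof}

\subsection{The two theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), write $\ddot X=\ddot X^L+(D-\mu_G)M\iota_A$, with $\mu_\infty=0$. The first term is a function of $G$, and the second has mean zero given $G$. They are orthogonal, so $\Delta=\Delta_L+\Delta_R$. Since
\[
\iota_{g-1}'MY=\frac1T\sum_{s<g\le t}(Y_t-Y_s),
\]
the second term contributes
\[
\sum_gq_g\Cov(D,\iota_{g-1}'MY\mid G=g)=\Delta_R\sum_{g,t}v_{g,t}\bar\theta_{R,g,t}
\]
to $\E[\ddot X'Y]$. The first contributes $\Delta_L\beta_L$. This proves \eqref{eq:mixture}.

Apply \eqref{eq:resid} to $X^L$. On $\{G=g\}$ with $t\ge g$, it gives
\begin{equation}\label{eq:wresid}
w_{g,t}=q_gX^L_t\ddot X^L_t/\Delta_L.
\end{equation}
Thus $\sum_{g,t}w_{g,t}=\E[(X^L)'\ddot X^L]/\Delta_L=1$. Under Assumption~\ref{ass:consistency}, $Y_t=Y_1+U_t+\tau_t$. The entries of $\ddot X^L$ sum to zero, so $Y_1$ contributes nothing to $\E[(\ddot X^L)'Y]$. They are mean-zero functions of $G$, so under Assumption~\ref{ass:ptl} the $U_t$ contribute nothing either. By \eqref{eq:wresid}, the $\tau_t$ contribute $\Delta_L\sum_{g,t}w_{g,t}\tau_{L,g,t}/\mu_g$.

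For $s<g$, Assumption~\ref{ass:consistency} gives $Y_{g-1}-Y_s=U_{g-1}-U_s$ in cohort $g$. Under Assumption~\ref{ass:ptr}, this is uncorrelated with $D$ in that cohort. Hence $\bar\theta_{R,g,t}=\theta_{R,g,t}$.

For (ii), the case $T=2$ holds because $w_{2,2}=1$. By \eqref{eq:wresid}, $\NL$ is the value of $\NU$ for the design $(G,\mu_G)$. For $T\ge3$, Lemma~\ref{lem:mass}(ii) applies to that design.

For (iii), rescaling all doses leaves the weights unchanged. Under \eqref{eq:extremal}, $(G,\mu_G)$ is a rescaling of the design in Lemma~\ref{lem:mass}(iii), because the stated squared ratio equals $d(k,T)/d(1,k)$ at $N=N^*$. So $\NL\ge N^*$, and (ii) gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Lemma~\ref{lem:mass}(i) and (iii) show that the maximum is $\max\{N_1,N^*\}$ and that a design with two treated values attains it. Since $\kappa^2-1=4\rho/(1-\rho)^2$,
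\[
N_1=\frac{(1-\rho)^2}{8\rho+4(1+\rho)\sqrt\rho}=\frac{(1-\sqrt\rho)^2}{4\sqrt\rho}.\qedhere
\]
\end{proof}

\subsection{Range, growth, and mean doses}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
The positive level weights sum to $1+\NL$, so
\[
\ell-\NL(u-\ell)\le\beta_L\le u+\NL(u-\ell).
\]
When $\lambda>0$, the response average in \eqref{eq:mixture} lies in $[\ell,u]$. Theorem~\ref{thm:main}(ii) gives the range.

For attainment, take shares and mean doses satisfying \eqref{eq:extremal}. Give the two cohorts gamma-distributed doses with these means and a common variance, or constant doses if $\lambda=0$. The variance does not affect $\Delta_L$, and $\Delta_R$ is proportional to it, so every $\lambda\in[0,1)$ is available. Set all untreated outcomes to zero. For $t\ge g$, set
\[
Y_t(g,d)=\ell d+(u-\ell)\mu_g\ind\{w_{g,t}<0\}.
\]
Every response index with $V_g>0$ equals $\ell$, and $\beta_L=\ell-N^*(u-\ell)$. This gives the lower endpoint. Exchanging $\ell$ and $u$ gives the upper one. Condition~\eqref{eq:sign} says that the lower endpoint is negative.
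\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Drop both occurrences of $\kappa^2-1\ge0$ from \eqref{eq:Nk}. Since $k^2/(k-1)\le k+2$ for $k\ge2$,
\[
N_k\le\frac{\sqrt{(k+2)(T-k)}}{2\kappa\sqrt T}\le\frac{T+2}{4\kappa\sqrt T}.
\]
For $k=\lceil T/2\rceil$, the numerator of \eqref{eq:Nk} is asymptotic to $T/4$ and the denominator to $\kappa\sqrt T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:doses}]
For (i), each cohort's weight is smallest at $t=T$, and $m_T-\bar m=T^{-1}\sum_gq_g\mu_g(g-1)$. Substitute this in \eqref{eq:weights}.

For the other parts, let $(\tilde A,\tilde X^L)$ be an independent copy of $(A,X^L)$. Then
\begin{equation}\label{eq:copy}
\ddot X^L=\E[M(X^L-\tilde X^L)\mid A],\qquad
\Delta_L=\tfrac12\E\norm{M(X^L-\tilde X^L)}^2.
\end{equation}

For (ii), normalize the common mean dose to one, and put $b=\tilde A-A$. At a date $t>A$, the $t$th entry of $M(\iota_A-\iota_{\tilde A})$ is $\ind\{t\le\tilde A\}-b/T$. It is negative only if $A<\tilde A<t$. By Jensen's inequality,
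\[
T\Delta_L\NL\le\Gamma,\qquad\text{where }\Gamma=\E[\ind\{A<\tilde A\}\,b\,(T-\tilde A)].
\]
Since $b\le\tilde A$ and $P(A<\tilde A\mid\tilde A)\le1-\rho$, we have $\Gamma\le(1-\rho)\E[A(T-A)]$. Hence \eqref{eq:copy} gives
\[
T\Delta_L=\E[\ind\{A<\tilde A<T\}\,b\,(T-b)]+\rho\,\E[A(T-A)]
\ge\Gamma+\frac{\rho\,\Gamma}{1-\rho}=\frac\Gamma{1-\rho}.
\]
This proves $\NL\le1-\rho$.

For sharpness, let $k=\lceil T/2\rceil$. Take cohorts $2$ and $k+1$ with positive shares $q$ and $q'$, where $q+q'=1-\rho$. Then
\begin{align*}
T\Delta_L\NL&\ge q(T-k)(q'k-1+q),\\
T\Delta_L&=qq'(k-1)(T-k+1)+\rho q(T-1)+\rho q'k(T-k).
\end{align*}
The ratio of the right sides tends to $q/(q+\rho)$ as $T\to\infty$. Let $q\uparrow1-\rho$.

For (iii), $(\ddot X^L_t)_-\le(m_t-\bar m)_+$ at treated dates. The vector with entries $m_t-\bar m$ is $\E[\mu_GM\iota_A]$, and the positive entries of $M\iota_A$ sum to $A(T-A)/T$. Thus
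\[
T\Delta_L\NL\le(1-\rho)\Bigl(\max_g\mu_g\Bigr)\E[\mu_GA(T-A)].
\]
Keeping only the pairs in \eqref{eq:copy} with exactly one never-treated member gives
\[
T\Delta_L\ge\rho\,\E[\mu_G^2A(T-A)]\ge\rho\Bigl(\min_g\mu_g\Bigr)\E[\mu_GA(T-A)].
\]
Dividing the first inequality by the second proves the claim.
\end{proof}

\end{document}
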